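# Optimal Phase and Crawford Bounds for the Series Connection of Sectorial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponomarev's compositional stability analysis bounds a product of sectorial matrices from four data per factor: bounds on the numerical radius, Crawford number, phase sector, and Crawford defect. From the same data, for any number of independently chosen complex factors of size $n\ge2$, we find a necessary and sufficient condition for all products to be sectorial. Under this condition we find the exact worst-case Crawford number and phase sector. For a fixed number of factors with a common defect bound $\delta\to0$, the phase sector exceeds the sum of the given sectors by $O(\delta^4)$, whereas the earlier bound has order $\delta^2$. Our numerical radius bound is never worse than the earlier one, and we prove it optimal under an additional condition on the data.

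## I. Introduction

The *small-gain-or-phase* theorem [2], [3] certifies the stability of a loop with two MIMO subsystems. Ponomarev [1] extended it to hierarchies of series, parallel, and feedback connections. His main technical result is the rule for the series connection, which we sharpen here.

### A. How Much Phase Does a Series Connection Add?

The phase sector of $B=A_N\cdots A_1$ need not lie in the sum of the phase sectors of the factors. Even two positive definite matrices can have a non-sectorial product. One therefore looks for an inclusion
$$\Phi(B)\subseteq\sum_k\Phi(A_k)+\operatorname{arc}[-\beta,\beta]$$
with a small *phase excess* $\beta$. In [1, Theorem 3] the excess is $\arcsin d$, where $d$ is a polynomial in the Crawford defects and must be less than 1. That paper notes that the bound is conservative. We ask what the best bound is.

### B. Segmental Phase and Other Product Bounds

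Krein's angle inequality [4] controls a product through the angles by which its factors turn vectors. It underlies the segmental phase and angular scaling of Chen et al. [5], and the product rule for $\theta$-symmetric scaled relative graphs of Yang, Chen, and Qiu [6]. These results take angular information about the factors as input. They do not determine it from the data of [1].

For two positive definite factors, sharp bounds on the Hermitian part of the product go back to Strang [7]; see also [8]. Containment regions for the numerical range of a product of two matrices appear in [9], [10].

### C. Proposed Approach

In [1], the component of $Ax$ orthogonal to $x$ is estimated from the defect alone. We prove an inequality that couples it with the phase sector and both Crawford numbers (Lemma 2). This reduces the worst case to a two-parameter family of real $2\times2$ *model matrices*. The result is Theorem 2, which gives:

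1. a closed-form necessary and sufficient condition for all products consistent with the data to be sectorial;
2. under that condition, the optimal Crawford bound and the optimal phase excess;
3. under the same condition, a numerical radius bound at least as strong as that of [1].

Two tools are borrowed. Reduction to $2\times2$ matrices of determinant one was used by Li and Wang [12] in their proof of Drury's inequality [11]. Rotating each factor before applying the triangle inequality is the angular scaling of [5] and [6, Corollary 1]. We find the optimal rotations and show that they lose nothing.

### D. Some Comments

Optimality refers to complex matrices at one frequency, chosen independently subject to the four bounds (1) below. We do not claim that the resulting stability test is necessary. Separate bounds on $\|A_k\|$ or $r(A_k^{-1})$ are not exploited.

### E. Structure of the Paper

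Sections II–IV give the notation, the problem, and the known facts that we need. Section V states the results, Section VI compares them with earlier ones, and Section VII gives examples. The proofs are in the appendices.

## II. Notation

We write $j$ for the imaginary unit, $\|\cdot\|$ for the 2-norm, and $\operatorname{Re}A=(A+A^*)/2$. The image of an interval $[a,b]$ in $\mathbb R/2\pi\mathbb Z$ is $\operatorname{arc}[a,b]$, and arcs are added elementwise. Sums and products over $k$ run from 1 to $N$.

The numerical range is $\mathcal W(A)=\{x^*Ax:\|x\|=1\}$. The largest and smallest moduli of its points are the *numerical radius* $r(A)$ and the *Crawford number* $c(A)$. A matrix is *sectorial* if $c(A)>0$. Its *phase sector* $\Phi(A)$ is then the set of arguments of points of $\mathcal W(A)$, and its *Crawford defect* [1] is
$$\delta(A)=\sqrt{\frac1{c(A)c(A^{-1})}-1}.$$

## III. Problem Statement

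Fix $n\ge2$. For each $k$, fix numbers $0<\hat c_k\le\hat r_k$ and $\hat\delta_k\ge0$, and an arc $\hat\Phi_k=\operatorname{arc}[\hat\phi_k-\hat\gamma_k,\hat\phi_k+\hat\gamma_k]$ with $\hat\gamma_k\ge0$.

**Definition 1 (Admissibility).** A matrix $A_k\in\mathbb C^{n\times n}$ is *admissible* if
$$r(A_k)\le\hat r_k,\quad c(A_k)\ge\hat c_k,\quad\Phi(A_k)\subseteq\hat\Phi_k,\quad\delta(A_k)\le\hat\delta_k.\tag{1}$$
A product $B=A_N\cdots A_1$ is admissible if all its factors are.

**Problem 1.** Decide whether all admissible products are sectorial. If so, bound their numerical ranges as tightly as possible.

## IV. Preliminaries

### A. Sectorial Matrices

Let $A$ be sectorial. By convexity of $\mathcal W(A)$, there is a real $u$ with $\operatorname{Re}(e^{-ju}A)\succeq c(A)I$. Also,
$$c(A^{-1})=\min_{x\ne0}\frac{|x^*Ax|}{\|Ax\|^2}.\tag{2}$$
The adjugate of a $2\times2$ matrix is unitarily similar to its transpose. Hence
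$$c(A^{-1})=c(A)/|\det A|\qquad(n=2).\tag{3}$$

Call $C\in\mathbb C^{2\times2}$ *balanced with phase radius* $\gamma\in[0,\pi/2)$ if $\det C=1$ and $\Phi(C)=\operatorname{arc}[-\gamma,\gamma]$. By the sectorial decomposition [3], these are the matrices $T^*\operatorname{diag}(e^{j\gamma},e^{-j\gamma})T$ with $|\det T|=1$. Moreover, every sectorial $2\times2$ matrix equals $\lambda e^{j\phi}C$ with $\lambda>0$ and $C$ balanced. The decomposition gives
$$\det\operatorname{Re}(e^{-ju}C)=\cos^2u-\sin^2\gamma\qquad(u\in\mathbb R).\tag{4}$$
In particular, $c(C)\le\cos\gamma$. Drury's inequality [11] (see also [12, Theorem 2.1]) gives
$$\|C\|\le r(C)\sqrt{1+\sin^2\gamma}.\tag{5}$$

### B. Angles

For unit vectors, let $\angle_{\mathbb R}(x,x')=\arccos\operatorname{Re}x^*x'$ and $\angle(x,x')=\arccos|x^*x'|$. Other nonzero vectors are normalized first. The first angle is the spherical distance, and the second is its minimum over unimodular multiples of $x'$. Both satisfy the triangle inequality.

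### C. The Known Series Rule

**Theorem 1 (Ponomarev [1, Theorem 3]).** Let
$$D_k=\begin{bmatrix}1&\hat\delta_k\\\hat\delta_k&1+\hat\delta_k^2\end{bmatrix},\qquad d=(D_N\cdots D_1)_{11}-1.$$
If $d<1$, every admissible product is sectorial and satisfies
$$r(B)\le(1+d)\prod\hat r_k,\qquad c(B)\ge(1-d)\prod\hat c_k,$$
$$\Phi(B)\subseteq\sum\hat\Phi_k+\operatorname{arc}[-\arcsin d,\arcsin d].$$

## V. Main Results

### A. Model Matrices

**Definition 2 (Model).** For $0\le\gamma<\pi/2$ and $0<m\le\cos\gamma$, let
$$M(\gamma,m)=\begin{bmatrix}m&-\sin\gamma\\\sin\gamma&\cos^2\gamma/m\end{bmatrix}.$$
Its *parameters* are
$$\eta=\frac{\cos^2\gamma-m^2}{2m},\qquad\tau=m+\eta,\qquad\xi=\tau+j\sin\gamma,$$
$$\mu=\arctan\eta,\qquad\alpha=\arg\xi,\qquad\Theta=\alpha+\mu.$$

Since $\tau^2-\eta^2=\cos^2\gamma$, we have $\xi=e^{j\alpha}\sec\mu$ and $\sin\alpha=\sin\gamma\cos\mu$. The arguments of the points of the disk $|w-\xi|\le\eta$ fill $[\alpha-\mu,\Theta]$.

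To describe the models allowed by the data, put
$$\epsilon_k=\arccos(\hat c_k/\hat r_k),\qquad\bar\gamma_k=\min\{\hat\gamma_k,\ \arctan\hat\delta_k,\ \epsilon_k\}.$$
For $0\le\gamma\le\epsilon_k$, define
$$q_k(\gamma)=\begin{cases}\cos^2\gamma\cos\epsilon_k,&\sin\gamma\le\tan(\epsilon_k/2),\\1-2\sin\gamma\sin\epsilon_k+\sin^2\gamma,&\text{otherwise},\end{cases}$$
$$m_k(\gamma)=\sqrt{\max\{(1+\hat\delta_k^2)^{-1},\ q_k(\gamma)\}}.$$
On $[0,\bar\gamma_k]$, the function $m_k$ is continuous, nonincreasing, and at most $\cos\gamma$. If $\hat r_k/\hat c_k\ge1+\hat\delta_k^2$, it is the constant $(1+\hat\delta_k^2)^{-1/2}$.

**Lemma 1.** Let $M=M(\gamma,m)$.

(a) $M$ is balanced with phase radius $\gamma$, and $c(M)=c(M^{-1})=m$. Also $\gamma\le\Theta<\pi/2$ and
$$\sec\Theta+\tan\Theta=\frac{1+\sin\gamma}{m}.\tag{6}$$

(b) The conditions $\gamma\le\hat\gamma_k$, $\delta(M)\le\hat\delta_k$, and $r(M)/c(M)\le\hat r_k/\hat c_k$ all hold if and only if $\gamma\le\bar\gamma_k$ and $m\ge m_k(\gamma)$.

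*Proof:* See Appendix B. ∎

For $\gamma_k\in[0,\bar\gamma_k]$, the parameters of $M(\gamma_k,m_k(\gamma_k))$ are written $\eta_k,\mu_k,\alpha_k,\dots$ A bar denotes the value at $\gamma_k=\bar\gamma_k$. By (6),
$$\Theta_k\le\bar\Theta_k=2\arctan\frac{1+\sin\bar\gamma_k}{\bar m_k}-\frac\pi2\le\arctan\hat\delta_k.\tag{7}$$

### B. Three Constants

Assume that
$$\sum\bar\Theta_k<\frac\pi2.\tag{8}$$

*Radius constant.* Let
$$K_r=\min\Big\{\tfrac12\prod(1+\tan\bar\Theta_k)+\tfrac12\prod(1-\tan\bar\Theta_k),\ \ \prod\sqrt{1+\sin^2\bar\gamma_k}\Big\}.$$

*Crawford constant.* Let $y_*$ be the largest fixed point in $[0,\pi/2)$ of
$$Y(y)=\sum\big(\bar\alpha_k+\arcsin(\sin\bar\mu_k\sin y)\big).$$
It exists because $Y(0)\ge0$ and $Y(\pi/2)<\pi/2$. Let
$$K_c=\cos y_*\prod\frac{\sqrt{1+\bar\eta_k^2\cos^2y_*}-\bar\eta_k\cos y_*}{\bar m_k}.$$

*Phase excess.* Given $\gamma_k\in[0,\bar\gamma_k]$, put
$$t_k(\rho)=\arcsin\frac{\sin\mu_k}{\sin\rho},\qquad\psi_k(\rho)=\arcsin\frac{\tan\mu_k}{\tan\rho},$$
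and set both equal to $\pi/2$ if $\rho<\mu_k$. If some $\mu_k>0$, the equation
$$\sum\big(\alpha_k+t_k(\rho)\big)=\frac\pi2\tag{9}$$
has exactly one root in $[\max\mu_k,\pi/2)$. Indeed, its left side decreases strictly there, from at least $\pi/2$ to $\sum\Theta_k$. At this root, define
$$\Lambda(\gamma_1,\dots,\gamma_N)=\frac\pi2-\sum\psi_k(\rho).$$
If all $\mu_k$ vanish, define $\Lambda=\sum\alpha_k$. Finally, let
$$\beta=\max_{0\le\gamma_k\le\bar\gamma_k}\Big\{\Lambda(\gamma_1,\dots,\gamma_N)-\sum\gamma_k\Big\}.\tag{10}$$

### C. Series Connection

**Theorem 2.** Let $n\ge2$, and let the data be as in Section III.

(i) All admissible products are sectorial if and only if (8) holds.

(ii) If (8) holds, every admissible product satisfies
$$r(B)\le K_r\prod r(A_k),\tag{11}$$
$$c(B)\ge K_c\prod c(A_k),\qquad c(B^{-1})\ge K_c\prod c(A_k^{-1}),\tag{12}$$
$$\Phi(B)\subseteq\sum\hat\Phi_k+\operatorname{arc}[-\beta,\beta].\tag{13}$$

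(iii) If (8) holds, bounds (12) and (13) are optimal. Some admissible factors with $c(A_k)=\hat c_k$ give equality in both parts of (12). The right side of (13) equals the union of $\Phi(B)$ over all admissible products.

*Proof:* See Appendices C and D. ∎

The maximization in (10) splits into one-dimensional problems, and it has a simple upper bound.

**Proposition 1 (Computation and size of the excess).** If (8) holds, then
$$\beta=\sup_{0<\rho<\pi/2}\Big\{\frac\pi2(1-\sec\rho)+\sum_k\max_{0\le\gamma_k\le\bar\gamma_k}\big[(\alpha_k+t_k(\rho))\sec\rho-\psi_k(\rho)-\gamma_k\big]\Big\}\tag{14}$$
and
$$0\le\beta\le\frac{\big(\sum\hat\delta_k^2\big)^2}{2\pi-4\sum\bar\gamma_k}.\tag{15}$$

*Proof:* See Appendix E. ∎

**Remark 1 (Use in stability analysis).** Applied to the inverse factors, Theorem 2 also bounds $r(B^{-1})$. It can therefore replace Theorem 1 at every series step of the compositional algorithm of [1], with no additional data.

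## VI. Discussion

### A. Comparison with Theorem 1

If $d<1$, then Theorem 1 and part (i) imply (8). Part (iii) then shows that $K_c\ge1-d$ and that the arc in (13) lies in the arc of Theorem 1. The first entry of $K_r$ is the upper left entry of
$$\prod\begin{bmatrix}1&\tan\bar\Theta_k\\\tan\bar\Theta_k&1\end{bmatrix},$$
so (7) gives $K_r\le1+d$. Thus Theorem 2 contains every conclusion of Theorem 1.

For fixed $N\ge2$ and $\hat\delta_k=\delta\to0$, we have $\arcsin d\sim\binom N2\delta^2$, while (15) gives $\beta=O(\delta^4)$. Section VII-B shows that the exponent 4 cannot be raised.

### B. How Tight Is the Radius Bound?

We do not know the best radius constant for all data. It is $K_r$ in the following case.

**Proposition 2.** Assume (8) and put $S_k=\sin^2\bar\gamma_k$. Suppose that $\bar\eta_k\ge S_k/\sqrt{1+2S_k}$ for every $k$, and that none of the angles
$$\nu_k=\arcsin\frac{\sqrt{S_k(1+2S_k)}}{1+S_k}$$
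exceeds the sum of the others. Then $r(B)=K_r\prod\hat r_k$ for some admissible product.

*Proof:* See Appendix F. ∎

### C. Normalized Defect and Segmental Phase

The *normalized* defect of [1, Sec. VI] is $\delta_{\rm n}(A)=\tan\max_x\angle(x,Ax)$. It is shown there to be the tangent of the segmental phase radius and to satisfy $\delta_{\rm n}\le\delta$. If $A$ is sectorial and $\Phi(A)$ has length $2\gamma$, then Lemma 3(b) and (6) give
$$\delta_{\rm n}(A)+\sqrt{1+\delta_{\rm n}(A)^2}\le(1+\sin\gamma)\sqrt{1+\delta(A)^2}.$$
Every model attains equality. For $\gamma=0$ this is the Kantorovich inequality.

A variant in [1] assumes bounds $\delta_{\rm n}(A_k)\le\tan\vartheta_k$ directly. Our arguments cover it whenever $\sum\vartheta_k<\pi/2$:

- Step 1 of Appendix D gives the first entry of $K_r$ with $\vartheta_k$ in place of $\bar\Theta_k$.
- The monotonicity used in Step 2 gives $c(B)\ge\cos(\sum\vartheta_k)\prod c(A_k)\sec\vartheta_k$.
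- Step 3, with $\phi_k=\arg x_{k-1}^*x_k$ and $\varphi_k=0$, gives the excess $\Lambda$ computed from $\alpha_k=0$ and $\mu_k=\vartheta_k$. The inequality of Lemma 3(c) is immediate in this case.

The last two bounds are attained by rotations and by positive definite models, respectively.

## VII. Examples

### A. A Long Cascade

Give every factor the bounds derived in [1, Example 1] for a matrix within distance $h$ of the identity:
$$\hat r=1+h,\qquad\hat c=1-h,\qquad\hat\gamma=\arcsin h,\qquad\hat\delta^2=\frac{2h}{1-h}.$$
We use only these four bounds. Then $\sec\bar\Theta+\tan\bar\Theta=(1+h)^{3/2}(1-h)^{-1/2}$, so $\bar\Theta\sim2h$ as $h\to0$. In Theorem 1,
$$1+d=\frac{\cosh((2N-1)b)}{\cosh b},\qquad\sinh b=\hat\delta/2.$$
The permitted length of the cascade thus grows from order $h^{-1/2}$ to order $h^{-1}$. For $h=0.01$ we obtain:

| | Theorem 1 | Theorem 2 |
|---|---|---|
| Largest $N$ certified sectorial | 9 | 78 (optimal) |
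| Phase excess at $N=9$ | $54.8^\circ$ | below $0.33^\circ$, by (15) |

### B. Two Factors

Let $N=2$ and assume (8). By Steps 3 and 5 of Appendix D, $\Lambda$ is the largest phase radius of a product of the two models written in the form (19). The upper left entry of this product is $\xi_1\xi_2+\eta_1\eta_2e^{j\chi}$ with $\chi$ arbitrary. By (4), the modulus of its imaginary part is the sine of the phase radius. Hence
$$\sin\Lambda=\tau_1\sin\gamma_2+\tau_2\sin\gamma_1+\eta_1\eta_2.$$
If $\hat\delta_k=\delta$ and $\hat r_k/\hat c_k\ge1+\delta^2$, taking $\gamma_1=\gamma_2=0$ gives
$$\beta\ge\arcsin\frac{\delta^4}{4(1+\delta^2)}.$$

### C. Positive Definite Factors

Let $\hat\Phi_k=\{0\}$ and $\kappa_k=\hat r_k/\hat c_k=1+\hat\delta_k^2$. Condition (8) becomes
$$\sum\arcsin\frac{\kappa_k-1}{\kappa_k+1}<\frac\pi2.$$
For $N=2$ this is the classical condition $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$ of [7], [8]. If also $\sum(\kappa_k-1)/(\kappa_k+1)\le1$, then $y_*=0$ and $K_c=1$, so the Crawford bounds multiply without loss.

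## VIII. Conclusions

Under the bounds (1), the sectoriality threshold, Crawford number, and phase sector of a series connection have exact worst cases, all attained by multiples of unitarily transformed $2\times2$ models. Two questions remain: the best radius constant outside Proposition 2, and the improvement available from bounds on $r(A_k^{-1})$.

## Appendix A. A Two-Dimensional Inequality

For $m>0$ and $0\le\theta<\pi/2$, expanding both sides shows that
$$(m\tan\theta-\sigma)^2\le(a-m\sec\theta)(b-m\sec\theta)
\iff\frac{a+b}2\le\frac{ab-\sigma^2+m^2}{2m}\cos\theta+\sigma\sin\theta.\tag{16}$$

**Lemma 2.** Let $C$ be balanced with phase radius $\gamma$, and let $0<m\le c(C)$. For a unit vector $x$, write
$$g=\|Cx\|,\qquad x^*Cx=ge^{j\varphi}\cos\theta,\qquad\sigma=\sqrt{\sin^2\gamma-\sin^2\varphi},$$
where $\theta=\angle(x,Cx)$ and $|\varphi|\le\gamma$. Then $g^{\pm1}\ge m\sec\theta$ and
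$$(m\tan\theta-\sigma)^2\le(g-m\sec\theta)(g^{-1}-m\sec\theta).\tag{17}$$
Furthermore, with $\tau$ taken from $M(\gamma,m)$,
$$\cos\varphi\le\tau\cos\theta+\sigma\sin\theta.\tag{18}$$

*Proof:* Choose an orthonormal basis in which $x=(1,0)^T$ and $Cx=g(e^{j\varphi}\cos\theta,\sin\theta)^T$. The unit vector $x'=(\sin\theta,-e^{-j\varphi}\cos\theta)^T$ is orthogonal to $Cx$. For $X=[x\ \ x']$, the matrix $X^*CX$ is therefore upper triangular, with determinant $|\det X|^2=\cos^2\theta$. Thus, for some $z\in\mathbb C$,
$$X^*CX=\cos\theta\begin{bmatrix}ge^{j\varphi}&2z\\0&g^{-1}e^{-j\varphi}\end{bmatrix},\qquad X^*X=\begin{bmatrix}1&\sin\theta\\\sin\theta&1\end{bmatrix}.$$
Equation (4) at $u=0$ gives $\cos^2\varphi-|z|^2=\cos^2\gamma$, so $|z|=\sigma$.

Choose $u$ with $\operatorname{Re}(e^{-ju}C)\succeq mI$. Put $a=g\cos(\varphi-u)$ and $b=g^{-1}\cos(\varphi+u)$. Congruence by $X$ yields
$$\begin{bmatrix}a-m\sec\theta&e^{-ju}z-m\tan\theta\\e^{ju}z^*-m\tan\theta&b-m\sec\theta\end{bmatrix}\succeq0.$$
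Hence $a,b\ge m\sec\theta$, and the left inequality in (16) holds. Since $a\le g$ and $b\le g^{-1}$, we get $g^{\pm1}\ge m\sec\theta$ and (17).

Next, $ab=\cos^2\varphi-\sin^2u\le\cos^2\varphi$. Therefore
$$(a-m\sec\theta)(b-m\sec\theta)\le(\sqrt{ab}-m\sec\theta)^2\le(\cos\varphi-m\sec\theta)^2.$$
Apply (16) with both $a$ and $b$ replaced by $\cos\varphi$. As $\cos^2\varphi-\sigma^2=\cos^2\gamma$, the result is (18). ∎

## Appendix B. Proof of Lemma 1

Write $s=\sin\gamma$ and omit the index $k$.

(a) A positive diagonal congruence of determinant one takes $M$ to the rotation by $\gamma$, so $M$ is balanced with phase radius $\gamma$. Since $\operatorname{Re}M\succeq mI$ and $m\in\mathcal W(M)$, we have $c(M)=m$. Then $c(M^{-1})=m$ by (3).

The equation $\tau\cos\theta+s\sin\theta=1$ has the solutions $\alpha\pm\mu$ modulo $2\pi$. On $(-\pi/2,\pi/2)$, the increasing substitution $E=\sec\theta+\tan\theta$ turns it into
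$$2\tau=(1-s)E+(1+s)/E.$$
The roots are $(1+s)/m\ge m/(1-s)$, and they are distinct exactly when $\mu>0$. This proves $\Theta<\pi/2$ and (6). Finally, $m\le\cos\gamma$ and (6) give $\Theta\ge\gamma$.

(b) The defect condition says that $m^2\ge(1+\hat\delta^2)^{-1}$, which forces $\gamma\le\arctan\hat\delta$. It remains to show that $r(M)/m\le\sec\epsilon$ if and only if $\gamma\le\epsilon$ and $m^2\ge q(\gamma)$.

Let $P,Q$ be the squared moduli of the coordinates of a unit vector $x$. The real part of $x^*Mx$ is $mP+(1-s^2)Q/m$, and the largest modulus of its imaginary part is $2s\sqrt{PQ}$. With $Z=m^2$,
$$\frac{r(M)^2}{m^2}=\max_{P,Q\ge0,\ P+Q=1}\Big\{P^2+\frac{2(1+s^2)}{Z}PQ+\frac{(1-s^2)^2}{Z^2}Q^2\Big\}.$$
The maximum is attained with $Q>0$, so it decreases strictly in $Z$. At $Z=\cos^2\gamma$ it equals $\sec^2\gamma$, so $\gamma\le\epsilon$ is necessary.

For $\gamma\le\epsilon$, it suffices to show that the maximum equals $\sec^2\epsilon$ at $Z=q(\gamma)$. Equivalently, the form
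$$F=Z^2\sin^2\epsilon\,P^2+2Z\big(Z-(1+s^2)\cos^2\epsilon\big)PQ+\big(Z^2-(1-s^2)^2\cos^2\epsilon\big)Q^2$$
must have minimum zero on the same segment.

If $s\le\tan(\epsilon/2)$, its last coefficient is zero and the other two are nonnegative. Otherwise,
$$F=\Big(Z\sin\epsilon\,P-\big(2s-(1+s^2)\sin\epsilon\big)Q\Big)^2,\qquad2s>(1+s^2)\sin\epsilon.$$
In both cases the minimum is zero. ∎

We record three further properties of the models.

**(M1)** Identify $\mathbb R^2$ with $\mathbb C$. Then $M$ acts as $\zeta\mapsto\xi\zeta-\eta\zeta^*$. So, given $\zeta\ne0$ and $w$ with $|w-\xi|=\eta$, some conjugate of $M$ by a real rotation maps $\zeta$ to $w\zeta$.

**(M2)** Passing to the basis $(1,\mp j)^T/\sqrt2$ and adjusting phases shows that, for every real $\chi$, $M$ is unitarily similar to
$$\begin{bmatrix}\xi&\eta e^{j\chi}\\\eta e^{-j\chi}&\xi^*\end{bmatrix}.\tag{19}$$

**(M3)** Let $\gamma\le\bar\gamma_k$, $m\ge m_k(\gamma)$, and $|\phi-\hat\phi_k|\le\hat\gamma_k-\gamma$. By Lemma 1, every unitary conjugate of $(\hat c_k/m)e^{j\phi}M$ satisfies (1) with Crawford number $\hat c_k$. For $n>2$, append a scalar block whose value is an eigenvalue of this matrix. That changes neither its numerical range nor that of its inverse. Hence extremal examples need only be built for $n=2$.

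## Appendix C. Reduction to the Models

Let $A$ be admissible, with the index $k$ omitted, and let $x$ be a unit vector. Compress $A$ to a two-dimensional subspace containing $x$ and $Ax$. The compression is sectorial and maps $x$ to $Ax$. Write it as $\lambda e^{j\phi}C$, where $C$ is balanced with phase radius $\gamma$. Define $g,\theta,\varphi,\sigma$ as in Lemma 2.

**Lemma 3.** In this setting the following hold.

(a) $\operatorname{arc}[\phi-\gamma,\phi+\gamma]\subseteq\Phi(A)$, $\ \lambda r(C)\le r(A)$, $\ \gamma\le\bar\gamma$, and $c(C)\ge m(\gamma)$.

(b) Let $G$ be either $\|Ax\|/c(A)$ or $1/(\|Ax\|c(A^{-1}))$. There is a point $w$ with
$$|w-\bar\xi|\le\bar\eta,\qquad\arg w\ge\theta,\qquad\operatorname{Re}w\le\bar mG\cos\theta.$$
In particular, $\theta\le\bar\Theta$.

(c) Take $\alpha,\mu$ from $M(\gamma,m(\gamma))$. If $|\psi|\le\pi/2$, $t=\arccos(\cos\mu\cos\psi)$, and $\alpha+t\le\pi/2$, then
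$$\cos\theta\cos(\varphi+\psi)\ge\cos(\alpha+t).$$

*Proof:* (a) Put $m'=c(C)$. For $v$ in the subspace, compression preserves $v^*Av$ and does not increase $\|Av\|$. This gives the first two claims and, by (2) and (3),
$$\lambda m'\ge c(A),\qquad m'/\lambda\ge c(A^{-1}).\tag{20}$$
Let $M'=M(\gamma,m')$. Then $\gamma\le\hat\gamma$, $\delta(M')\le\hat\delta$, and $r(C)/m'\le\hat r/\hat c$. By Lemma 1(b), it suffices to prove $r(M')\le r(C)$.

Write $\frac12\operatorname{tr}C=p+jp'$. The positive definite matrix $\operatorname{Re}C$ has determinant $\cos^2\gamma$, and its least eigenvalue is at most $m'\le\cos\gamma$. Hence
$$p\ge\tfrac12(m'+\cos^2\gamma/m')=\tfrac12\operatorname{tr}M'.$$
Choose $|u|<\pi/2$ with $r(M')e^{ju}\in\mathcal W(M')$. As $M'$ is real, we may choose the sign of $u$ so that $p'\sin u\ge0$.

By (4), the Hermitian matrices $\operatorname{Re}(e^{-ju}C)$ and $\operatorname{Re}(e^{-ju}M')$ have equal determinants. The trace of the first is at least the trace of the second, which is positive. Their largest eigenvalues are therefore ordered in the same way, and $r(C)\ge r(M')$.

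(b) By (20), $G\ge g/m'$ in the first case and $G\ge g^{-1}/m'$ in the second. The inequalities of Lemma 2 are symmetric in $g$ and $g^{-1}$, so we treat the first case.

Put $h=g\bar m/m'$, so that $h\le\bar mG$. By (a), $\bar m\le m'$. Lemma 2, applied with $m'$, gives $h\cos\theta\ge\bar m$. If $\bar m\tan\theta<\sin\bar\gamma$, the point $w=\bar m+j\sin\bar\gamma$ has the required properties.

Otherwise, $\sigma\le\sin\bar\gamma$ and (17) give
$$\begin{aligned}(\bar m\tan\theta-\sin\bar\gamma)^2&\le(m'\tan\theta-\sigma)^2\\&\le\Big(1-\frac{\bar m}{h}\sec\theta\Big)(1-m'g\sec\theta)\\&\le(h-\bar m\sec\theta)(h^{-1}-\bar m\sec\theta),\end{aligned}$$
where the last step uses $m'g\ge\bar mh$. By (16),
$$\tfrac12(h+h^{-1})\le\bar\tau\cos\theta+\sin\bar\gamma\sin\theta.$$
Since $|\bar\xi|^2-\bar\eta^2=1$, this says that $w=he^{j\theta}$ lies in the required disk.

(c) From $t\le\pi/2-\alpha$ we get $\cos\mu\cos\psi\ge\sin\alpha=\cos\mu\sin\gamma$. So $|\psi|\le\pi/2-\gamma$ and $\cos(\varphi+\psi)\ge0$. Put $t_0=\arccos(\cos\theta\cos(\varphi+\psi))$. By (18) with $m=m(\gamma)$, and then by the Cauchy–Schwarz inequality,
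$$\begin{aligned}\cos\psi&=\cos\varphi\cos(\varphi+\psi)+\sin\varphi\sin(\varphi+\psi)\\&\le\tau\cos t_0+\sigma\sin\theta\cos(\varphi+\psi)+\sin\varphi\sin(\varphi+\psi)\\&\le\tau\cos t_0+\sin\gamma\sin t_0=\sec\mu\cos(t_0-\alpha).\end{aligned}$$
Thus $\cos t\le\cos(t_0-\alpha)$, which gives $t_0\le\alpha+t$. ∎

## Appendix D. Proof of Theorem 2

In Steps 1–3, assume (8). Take admissible factors and a unit vector $x_0$. Put
$$\ell_k=\|A_kx_{k-1}\|,\qquad x_k=A_kx_{k-1}/\ell_k,\qquad\Omega_k=\angle(x_0,x_k).$$
Appendix C, applied to $A_k$ and $x_{k-1}$, supplies $\gamma_k,\phi_k,\varphi_k$, and $\theta_k\le\bar\Theta_k$. They satisfy
$$x_{k-1}^*x_k=e^{j(\phi_k+\varphi_k)}\cos\theta_k,\qquad x_0^*Bx_0=x_0^*x_N\prod\ell_k.$$

### Step 1: Sectoriality and the radius bound

The triangle inequality gives
$$|\Omega_{k-1}-\theta_k|\le\Omega_k\le\Omega_{k-1}+\theta_k\le\theta_1+\dots+\theta_k<\pi/2.$$
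Hence $x_0^*Bx_0\ne0$, and $B$ is sectorial. The same inequalities give, entrywise,
$$\begin{bmatrix}\cos\Omega_k\\\sin\Omega_k\end{bmatrix}\le\cos\theta_k\begin{bmatrix}1&\tan\bar\Theta_k\\\tan\bar\Theta_k&1\end{bmatrix}\begin{bmatrix}\cos\Omega_{k-1}\\\sin\Omega_{k-1}\end{bmatrix}.$$
Iterating and using $\ell_k\cos\theta_k\le r(A_k)$ yields the first entry of $K_r$. By (5) and Lemma 3(a), $\ell_k\le r(A_k)\sqrt{1+\sin^2\bar\gamma_k}$, which yields the second. This proves (11).

### Step 2: The Crawford bounds

Make the same choice of $G$ in Lemma 3(b) for all factors, obtaining $G_k$ and $w_k$. For nonnegative angles with sum below $\pi/2$, the function $\cos(\sum\theta_k)/\prod\cos\theta_k$ is nonincreasing in each angle. Therefore
$$\cos\Omega_N\prod\bar m_kG_k\ge\frac{\cos\sum\theta_k}{\prod\cos\theta_k}\prod\operatorname{Re}w_k\ge\operatorname{Re}\prod w_k.$$
In view of (2), both parts of (12) follow once we show that
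$$\min\Big\{\operatorname{Re}\prod w_k:\ |w_k-\bar\xi_k|\le\bar\eta_k\Big\}=K_c\prod\bar m_k.\tag{21}$$

At a minimizer, put $a_k=\arg w_k$ and $y=\sum a_k\in(-\pi/2,\pi/2)$. The objective is a nonzero real-linear function of each $w_k$. Minimality over its disk therefore forces $w_k=\bar\xi_k-\bar\eta_ke^{j(a_k-y)}$, that is,
$$e^{j(\bar\alpha_k-a_k)}\sec\bar\mu_k=|w_k|+\bar\eta_ke^{-jy}.$$
Taking imaginary and real parts gives
$$a_k=\bar\alpha_k+\arcsin(\sin\bar\mu_k\sin y),\qquad|w_k|=\sqrt{1+\bar\eta_k^2\cos^2y}-\bar\eta_k\cos y.\tag{22}$$
Conversely, for any $y$, (22) defines points $w_k(y)$ on the boundary circles. So the minimum in (21) is the minimum of
$$f(y)=\cos Y(y)\prod|w_k(y)|,\qquad|y|<\pi/2.$$

For $y\ge0$ we have $f(-y)\ge f(y)$. Differentiation gives
$$(\log f)'=Y'(y)\big(\tan y-\tan Y(y)\big),\qquad Y'(y)=\sum\frac{\bar\eta_k\cos y}{\sqrt{1+\bar\eta_k^2\cos^2y}}.$$
Thus $Y$ is nondecreasing and concave on $[0,\pi/2]$. It follows that $Y(y)\ge y$ on $[0,y_*]$ and $Y(y)<y$ beyond $y_*$. Hence $f$ is minimal at $y_*$, which proves (21).

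### Step 3: The phase bound

Call $(\psi_1,\dots,\psi_N)\in[0,\pi/2]^N$ *feasible* if the angles $t_k=\arccos(\cos\mu_k\cos\psi_k)$ satisfy $\sum(\alpha_k+t_k)\le\pi/2$. Note that $\psi_k\le t_k\le\psi_k+\mu_k$.

Take a feasible tuple and either sign, and set
$$\tilde x_k=x_k\exp\Big(j\sum_{l\le k}(\pm\psi_l-\phi_l)\Big),\qquad z=e^{-j\sum\phi_k}x_0^*x_N.$$
By Lemma 3(c), $\angle_{\mathbb R}(\tilde x_{k-1},\tilde x_k)\le\alpha_k+t_k$. The triangle inequality gives $\operatorname{Re}(e^{\pm j\sum\psi_k}z)\ge0$. For the zero tuple the total angle is at most $\sum\Theta_k<\pi/2$, so $\operatorname{Re}z>0$. Since $\sum\psi_k\le\pi/2$, we conclude that
$$|\arg z|\le\frac\pi2-\sum\psi_k.$$

For $\rho\ge\mu_k$, the definitions of $t_k(\rho)$ and $\psi_k(\rho)$ give
$$e^{j\psi_k(\rho)}\cos\mu_k=\cos t_k(\rho)+j\cos\rho\sin t_k(\rho).\tag{23}$$
So the tuple $(\psi_k(\rho))$ is feasible at the root of (9). If all $\mu_k$ vanish, use $(\pi/2-\sum\alpha_k,0,\dots,0)$ instead. In both cases $|\arg z|\le\Lambda(\gamma_1,\dots,\gamma_N)$.

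These tuples also show that $0\le\Lambda-\sum\alpha_k\le\sum\mu_k$. Hence $\Lambda$ is continuous where all $\mu_k$ vanish. Elsewhere it is continuous because the root of (9) is unique. So the maximum in (10) exists, and taking all $\gamma_k=0$ shows that $\beta\ge0$.

Now $|\arg z|\le\sum\gamma_k+\beta$. Together with the first inclusion in Lemma 3(a), this proves (13).

### Step 4: Sharpness of (8) and (12)

Choose models allowed by (M3), and a point $w_k$ on the circle $|w-\xi|=\eta$ of each. By (M1), we can conjugate them successively by rotations so that their product maps $1\in\mathbb C\cong\mathbb R^2$ to $\prod w_k$. The numerical range of that product then contains $\operatorname{Re}\prod w_k$.

If (8) holds, use the models $M(\bar\gamma_k,\bar m_k)$ and the points $w_k(y_*)$. After scaling as in (M3), the first part of (12) is an equality. By (3), so is the second.

Suppose that (8) fails. The set $\{(\gamma,m):0\le\gamma\le\bar\gamma_k,\ m_k(\gamma)\le m\le\cos\gamma\}$ is connected and contains $(0,1)$. So $\Theta$ takes every value in $[0,\bar\Theta_k]$ on it. Choose models whose angles $\Theta$ sum to $\pi/2$, and take each $w_k$ with the largest argument. Then $\operatorname{Re}\prod w_k=0$, and the resulting admissible product is not sectorial. This completes (i).

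### Step 5: Sharpness of (13)

Assume (8) and fix $\gamma_k\in[0,\bar\gamma_k]$. Put $R(u)=\operatorname{diag}(e^{ju},e^{-ju})$. We construct matrices $M_k$ of the form (19), with parameters $\xi_k,\eta_k$, whose product has a point of argument $\Lambda$ in its numerical range. If all $\mu_k$ vanish, take $M_k=R(\alpha_k)$.

Otherwise let $\rho$ solve (9), and write $t_k,\psi_k$ for the values at $\rho$. The construction places the successive vectors on a semicircle of the Bloch sphere. It is suggested by Dido's problem and by the interpretation of geometric phase as area (cf. [13]). Define
$$v=\begin{bmatrix}\cos(\rho/2)\\\sin(\rho/2)\end{bmatrix},\qquad P_k=\begin{bmatrix}\sec\mu_k&je^{jt_k}\tan\mu_k\\-je^{-jt_k}\tan\mu_k&\sec\mu_k\end{bmatrix}.$$
Using $\sin\mu_k=\sin\rho\sin t_k$, we compute
$$\cos\mu_k\,R(-t_k)P_kv=(\cos t_k-j\cos\rho\sin t_k)\,v.$$
By (23), this means $P_kv=e^{-j\psi_k}R(t_k)v$. Put
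$$T_k=\sum_{l\le k}(\alpha_l+t_l),\qquad M_k=R(T_{k-1}+\alpha_k)P_kR(-T_{k-1}).$$
Each $M_k$ has the form (19) and maps $R(T_{k-1})v$ to $e^{-j\psi_k}R(T_k)v$. Since $T_0=0$ and $T_N=\pi/2$,
$$v^*M_N\cdots M_1v=je^{-j\sum\psi_k}\cos\rho=e^{j\Lambda}\cos\rho\ne0.$$

Swapping the two coordinates conjugates each $M_k$ entrywise. The numerical range of the product is therefore symmetric about the real axis. By convexity and $0\le\Lambda<\pi/2$, its phase sector contains $\operatorname{arc}[-\Lambda,\Lambda]$.

Finally, take $(\gamma_k)$ maximizing (10) and scale the $M_k$ as in (M3). As the phases range over $|\phi_k-\hat\phi_k|\le\hat\gamma_k-\gamma_k$, the phase sectors of the products cover the right side of (13). ∎

## Appendix E. Proof of Proposition 1

Fix the $\gamma_k$. The function $t(\psi)=\arccos(\cos\mu_k\cos\psi)$ has the nondecreasing derivative $\sqrt{1-\sin^2\mu_k/\sin^2t}$. Hence $t(\psi)\sec\rho-\psi$ is minimal on $[0,\pi/2]$ at $\psi_k(\rho)$. For every feasible tuple $(\psi_k)$ it follows that
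$$L(\rho):=\frac\pi2(1-\sec\rho)+\sum\big[(\alpha_k+t_k(\rho))\sec\rho-\psi_k(\rho)\big]\le\frac\pi2-\sum\psi_k.$$
At the root of (9), $L(\rho)=\Lambda$. If all $\mu_k$ vanish, $L(\rho)\to\Lambda$ as $\rho\to0$. Step 3 provides a feasible tuple for which the right side is $\Lambda$. Thus
$$\Lambda=\sup_\rho L(\rho)=\min_{\text{feasible}}\Big(\frac\pi2-\sum\psi_k\Big).\tag{24}$$
Substituting into (10) and interchanging the suprema proves (14).

For (15), put $U=\sum\mu_k$ and $T=\pi/2-\sum\alpha_k$, so that $T>U$. If $U=0$, then $\Lambda=\sum\gamma_k$. Otherwise choose the feasible tuple with $t_k=T\mu_k/U$.

The function $-\log\cos\sqrt{\,\cdot\,}$ is convex and vanishes at zero, so it is superadditive. Therefore $\cos t_k=\cos\mu_k\cos\psi_k$ implies $t_k^2\le\mu_k^2+\psi_k^2$, and so $\sum\psi_k\ge\sqrt{T^2-U^2}$. Using (24) and $\alpha_k\le\gamma_k$,
$$\Lambda-\sum\gamma_k\le T-\sqrt{T^2-U^2}\le U^2/T.$$
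Finally, $\mu_k\le\eta_k\le\hat\delta_k^2/2$ and $T\ge\pi/2-\sum\bar\gamma_k>0$. This gives (15). ∎

## Appendix F. Proof of Proposition 2

We use the equality cases of (5) identified in [12]. Omitting the index, take the model with $\gamma=\bar\gamma$ and $\eta=S/\sqrt{1+2S}$. Since $\eta\le\bar\eta$, it has $m\ge\bar m$. By Lemma 1(b), a scalar multiple with numerical radius $\hat r$ is admissible.

For this model, $\alpha=\nu$ and $|\xi|+\eta=\sqrt{1+2S}$. By (M1), it turns some vector by $\nu$ and stretches it by $\sqrt{1+2S}$. Also, for $S>0$,
$$r(M)^2\le\max_{X\in\mathbb R}\big\{(\tau+\eta X)^2+S(1-X^2)\big\}=\frac{S}{S-\eta^2}=\frac{1+2S}{1+S}.$$
For $S=0$ the model is the identity. In both cases the admissible multiple stretches that vector by at least $\hat r\sqrt{1+S}$.

The complex lines in $\mathbb C^2$, with the distance $\angle$, form a sphere of radius $1/2$. The lengths $\nu_k$ sum to less than $\pi/2$, and none exceeds the sum of the others. So there is a closed polygon $x_0,\dots,x_N=x_0$ with these side lengths. Conjugate the $k$th factor unitarily so that it maps the line of $x_{k-1}$ to that of $x_k$ with the stretch above. Then $B$ has an eigenvalue of modulus at least $\prod\hat r_k\sqrt{1+S_k}\ge K_r\prod\hat r_k$. The reverse inequality for $r(B)$ follows from (11). ∎
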